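# Gap-Optimal Data Access for ℓ₁-regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many entries of an $m\times d$ data matrix must be read in order to solve the Lasso, or ℓ₁-regularized logistic regression, exactly. Let $\Delta_j$ be the slack of feature $j$ in the optimality conditions. Checking a given solution by sampling takes about $H=\sum_j\min\{m,\Delta_j^{-2}\}$ data accesses. We show that when $d\ge m$ the solution can also be *found* with $\tilde O(H)$ accesses. The algorithm does not know the slacks and needs no incoherence or conditioning assumption. For $d<m$ the same holds up to an additive term $m(1+\|\mathbf w^\star\|_1^2)$. When the residuals are not negligible, we prove a matching lower bound for every profile of slacks. The main tool is a stochastic mirror descent method whose link function ties the weight of each feature to the rate at which it is read. This method also gives a gap-dependent runtime bound for approximate solutions that does not involve $m$.

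**Keywords:** L1 regularization, mirror descent, sublinear algorithms, query complexity, feature screening

## 1. Introduction

This paper concerns the problem

$$\min_{\mathbf w\in\mathbb R^d}P(\mathbf w),\qquad P(\mathbf w)=C(\mathbf w)+\lambda\|\mathbf w\|_1,\qquad C(\mathbf w)=\frac1m\sum_{i=1}^mL(\langle\mathbf w,\mathbf x_i\rangle,y_i),\tag{1}$$

where $\mathbf x_i\in[-1,1]^d$ and $0<\lambda\le1$. The loss is non-negative and convex in its first argument, and its derivative $L'$ in that argument is 1-Lipschitz. We write $\mathbf w^\star$ for a minimizer and assume $P^\star=P(\mathbf w^\star)\le1$, so that $\|\mathbf w^\star\|_1\le1/\lambda$. These assumptions cover the logistic loss and the squared loss with normalized targets. Other scales reduce to this one by rescaling $L$ and $\mathbf w$.

Shalev-Shwartz and Tewari (2011) gave two stochastic methods for (1). Stochastic coordinate descent (SCD) reads a random column of the data matrix in each iteration, and SMIDAS reads a random row. If $B\ge\max\{1,\|\mathbf w^\star\|_1\}$, they reach accuracy $\epsilon$ in time

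$$O\!\left(\frac{md\,(1+\|\mathbf w^\star\|_2^2)}{\epsilon}\right)\qquad\text{and}\qquad O\!\left(\frac{d\log(d)\,B^2}{\epsilon^2}\right),\tag{2}$$

respectively. Their experiments compare algorithms by the number of *data accesses*, meaning entries $x_{i,j}$ read. We ask how small this number can be.

Both bounds in (2) charge as much for an irrelevant feature as for a relevant one. To measure irrelevance, define the *gap* of feature $j$ by

$$\Delta_j=\lambda-|(\nabla C(\mathbf w^\star))_j|\in[0,\lambda].$$

The gaps do not depend on the choice of minimizer, and they vanish on its support. Suppose that we are handed $\mathbf w^\star$ and asked to check it. We would read the columns in its support and compute the residuals. We would then sample each remaining column until its correlation with the residuals is seen to be below $\lambda$. Up to a logarithmic factor, this costs $H=H(m)$ accesses, where

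$$H(M)=\sum_{j=1}^d\min\{M,\Delta_j^{-2}\}.$$

Our main result is that the solution can be found at essentially this cost. Theorem 3 computes an exact minimizer, with high probability, using

$$\tilde O\big(H+m+m\|\mathbf w^\star\|_1^2\big)\tag{3}$$

data accesses. Here $\tilde O$ hides polylogarithmic factors. The algorithm takes only the confidence level as a parameter, and the features may be arbitrarily correlated.

The cost is $\tilde O(H)$ on **every instance with $d\ge m$**. Indeed, if $m\le\lambda^{-2}$ then $H=md$ is the size of the matrix. Otherwise $H\ge d\lambda^{-2}\ge m\max\{1,\|\mathbf w^\star\|_1^2\}$. The cost is also $\tilde O(H)$, for any $m$ and $d$, when $0<\|\mathbf w^\star\|_2=O(1)$, because $H\ge m\|\mathbf w^\star\|_0$.

Theorem 4 gives the converse. Take any non-degenerate instance in which a constant fraction of the residuals have constant size, with $\lambda$ below a suitable constant. Then $\Omega(H)$ accesses are necessary on instances with the same labels, solution, active columns and gaps. Optimality is thus relative to the gaps, as is usual for bandit problems.

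Reading individual entries is essential. Corollary 5 exhibits $d\times d$ instances on which (3) is $\tilde O(d)$, while every algorithm that reads whole rows and whole columns needs $\Omega(d^{3/2})$ accesses. This applies to any combination of SCD and SMIDAS.

For approximate solutions we bound the runtime as well. Corollary 2 reaches accuracy $\epsilon$ in time

$$\tilde O\left(\sum_{j=1}^d\min\left\{\frac{B^2}{\epsilon^2},\frac1{\Delta_j^2}\right\}+\frac{B^4}{\epsilon^2}\right).\tag{4}$$

For example, if all but $s$ features have gap $\Omega(\lambda)$, this is $\tilde O(d/\lambda^2+(s+B^2)B^2/\epsilon^2)$. In contrast to (2), the dimension no longer multiplies a power of $1/\epsilon$.

The results have some limits. The saving over $md$ is substantial only when most gaps are well above $m^{-1/2}$, and by Theorem 4 this is unavoidable. The exact algorithm performs polynomially more arithmetic than data accesses. We do not know whether the last term of (3) is needed when $m\gg d$. Finally, our logarithmic factors are large, and we make no experimental claims.

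### 1.1 Related Work

To our knowledge, no earlier algorithm for (1) attains the checking cost $H$ on general data.

#### 1.1.1 Worst-Case Bounds

Acceleration and variance reduction improve the dependence on $\epsilon$ in the SCD bound (Fercoq and Richtárik, 2015; Xiao and Zhang, 2014). On the ℓ₁ ball, rates of order $T^{-3}$ after $T$ full gradients are now known under Euclidean smoothness (Ouyang, 2026; Loginov et al., 2026; Martínez-Rubio et al., 2026). All of these bounds pay for at least one pass over the data.

Sampling individual entries underlies the sublinear algorithms of Clarkson et al. (2012) and the attribute-efficient learners of Cesa-Bianchi et al. (2011) and Hazan and Koren (2012). From them we take the idea of estimating $\langle\mathbf w,\mathbf x_i\rangle$ by sampling features according to their weights. Chen and de Wolf (2023) showed that $d/\epsilon^2$ is the worst-case cost of the Lasso on the unit ℓ₁ ball, up to logarithms. A substantial general improvement on SMIDAS must therefore depend on the instance.

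#### 1.1.2 Screening and Support Identification

Safe screening discards features whose gaps are provably positive (El Ghaoui et al., 2012; Fercoq et al., 2015). Working set methods use related tests to select features (Johnson and Guestrin, 2015; Massias et al., 2018). These methods read every column in full. Stochastic dual averaging identifies the support under local regularity conditions (Lee and Wright, 2012), but it reads whole rows.

Screening can be combined with a stochastic solver, but the direct combination is lossy. Resolving a gap $\Delta$ from objective values calls for accuracy $\epsilon\approx\Delta^2$. By (2), this costs about $B^2/\Delta^4$ accesses per feature, where checking costs $1/\Delta^2$. Our method lowers the reading rate of a feature long before it is safe to discard it, and raises the rate again if needed.

#### 1.1.3 Bandit Methods

Sums of inverse squared gaps govern best arm identification (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Our final screening test and our lower bound use standard arguments from that area. Bandit routines have also been used for the selection step of greedy sparse solvers (Rakotomamonjy et al., 2017). Their cost is paid at every step and depends on the gaps at the intermediate iterates. In (3), only the gaps at the solution appear.

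The closest ideas to our method come from mirror descent with Tsallis potentials. The cubic part of our link function, together with its sampling rate, corresponds to the potential that Rouyer and Seldin (2020) use for bandits with decoupled exploration. Absorbing a variance term into the regret through the gaps is the self-bounding technique of Zimmert and Seldin (2021), which Ito et al. (2025) applied to matrix games. Here a single partial derivative depends on all the features, so the cost of forming gradients must be controlled too. Moreover, the total cost must stay bounded as the accuracy passes below the sampling limit $m^{-1/2}$.

## 2. Gap-Adaptive Mirror Descent

In this section we append the negative of each column to the data and work with non-negative $\mathbf w\in\mathbb R^{2d}$. The optimal value is unchanged, and both copies of feature $j$ have gap $\Delta_j$. We identify $\mathbf w^\star$ with the vector of its positive and negative parts. Subtracting the two halves of an output gives a vector in $\mathbb R^d$ whose objective is no larger. The quantity $H(M)$ still refers to the $d$ original features.

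The algorithm keeps a number $z_j>0$ for each coordinate, which can be thought of as a guess for $1/\Delta_j$. It runs in phases, each with a cap $Z$ on these numbers and an accuracy scale $\gamma=B/Z$. Coordinate $j$ is updated with probability $(z_j/Z)^2$.

A coordinate is *touched* in an iteration if it is selected for an update or its entry is read. It is *open* until it has been touched in $M$ iterations. It is then *closed*, and its whole column is read and stored. Let $o_j$ be 1 for open coordinates and 0 for closed ones. Given a budget parameter $Q$, the weights are

$$w_j=o_j\,\frac{\gamma z_j^3}{Q}+B\left(\frac{z_j}{Z}\right)^p.\tag{5}$$

The second term is a power link of logarithmic degree, as in SMIDAS. It lets a weight grow to $B$ within the cap. The first term controls the cost. An open coordinate is read at a rate proportional to $z_j^2$, and it contributes a multiple of $\Delta_jz_j^3$ to the suboptimality. A convergent method therefore cannot spend much on coordinates with $z_j\gg1/\Delta_j$.

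Below, $[a]_z$ is $a$ clipped to $[-z,z]$, and $C_0$ is a sufficiently large absolute constant.

---

**Algorithm 1** Gap-Adaptive Mirror Descent

parameters: $B,\epsilon,Q$ and a positive integer $M$

1. Let $p=\lceil C_0\ln(2dB/\epsilon)\rceil$, $\Lambda=p^4$ and $\eta=1/(8p)$. Set $z_j=\Lambda B$ for all $j$.
2. For $k=1,\dots,\lceil\log_2(1/\epsilon)\rceil$, let $Z=2^k\Lambda B$, $\gamma=B/Z$ and $\omega=\Lambda\sqrt Q/Z$. Repeat $\lceil Z^2/\eta\rceil$ times:
   - Let $\mathbf w$ be given by (5).
   - If $\|\mathbf w\|_1\le2B$, draw $i$ uniformly, compute $\hat u$ by (6), and let $\hat g_j=\hat u\,x_{i,j}+\lambda$. Otherwise let $\hat g_j=1$.
   - Select each $j$ independently with probability $(z_j/Z)^2$. For the selected $j$ only, evaluate $\hat g_j$ and set
   $$z_j\leftarrow\min\big\{Z,\ z_j-\eta\,([\hat g_j]_{z_j}-8/z_j)\big\}.$$
   - Close each open coordinate that has now been touched in $M$ iterations.
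3. Output the vector $\mathbf w$ of a uniformly random iteration of the last phase.

---

### 2.1 Efficient Implementation

Computing $\langle\mathbf w,\mathbf x_i\rangle$ would require a whole row, so we estimate it. For $0\le\ell<p$, form $A_\ell$ as follows. Closed coordinates contribute $w_jx_{i,j}$. Each open coordinate is read independently with probability $\min\{1,2^\ell\omega w_j\}$, and if read it contributes $w_jx_{i,j}$ divided by that probability. Let $A_p$ be the exact inner product.

To remove the bias caused by a nonlinear $L'$, we use randomized multilevel Monte Carlo (Rhee and Glynn, 2015). Let $A'_\ell$ be a copy of $A_\ell$, and let $\xi_\ell$ be Bernoulli with mean $2^{-\ell}$. All these variables are independent given $i$. Set

$$\hat u=L'(A_0,y_i)+\sum_{\ell=1}^p2^\ell\xi_\ell\big(L'(A_\ell,y_i)-L'(A'_{\ell-1},y_i)\big),\tag{6}$$

evaluating only the terms with $\xi_\ell=1$.

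Write $q_j=o_j\min\{1,\omega w_j\}$ and $\nu=\sum_jq_j$. In iterations with $\|\mathbf w\|_1>2B$, put $q_j=0$. Lemma 7 in Appendix B shows that, given $i$,

$$\mathbb E[\hat u]=L'(\langle\mathbf w,\mathbf x_i\rangle,y_i),\qquad\operatorname{Var}[\hat u]\le4p\nu/\omega^2,\tag{7}$$

and that the expected number of open entries read is at most $3p\nu+2d\,2^{-p}$.

The random subsets can be generated without visiting all coordinates. Keep the open coordinates in buckets according to the dyadic range of $w_j$, and all coordinates in buckets according to that of $z_j$. Within a bucket, use geometric skips followed by rejection. There are logarithmically many buckets, so a subset costs expected time $\tilde O(1+\text{its expected size})$. The norm $\|\mathbf w\|_1$ is kept as a running sum. We count arithmetic operations and evaluations of $L'$ at unit cost.

### 2.2 Runtime Guarantee

The *work* of a run is the number of selections of open coordinates plus the number of open entries read in (6).

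**Theorem 1** *Suppose that $\max\{1,\|\mathbf w^\star\|_1\}\le B\le1/\lambda$, that $0<\epsilon\le1/2$, and that*

$$Q\ge H(M)+(M+d\Lambda^2)B^2.\tag{8}$$

*Then, with probability at least $0.9$, Algorithm 1 has work at most $p^8Q$ and its output satisfies $P(\mathbf w)-P^\star\le\epsilon$.*

**Proof** Throughout the proof, implied constants are absolute and do not depend on $C_0$. The total number of iterations is $N=O(p^9B^2/\epsilon^2)$. For large $C_0$ we have $2^p\ge4dN$ and $\Lambda\ge512$, and there are at most $p$ phases.

*The gradient estimates.* Fix an iteration and condition on the past. Let $\mathbf g=\mathbb E[\hat{\mathbf g}]$ and $r=\langle\mathbf g,\mathbf w-\mathbf w^\star\rangle$.

If $\|\mathbf w\|_1\le2B$, then $\mathbf g=\nabla C(\mathbf w)+\lambda\mathbf 1$. Convexity and Lemma 6 in Appendix B give $r\ge P(\mathbf w)-P^\star\ge\sum_j\Delta_jw_j$. Otherwise $r=\|\mathbf w\|_1-\|\mathbf w^\star\|_1\ge\|\mathbf w\|_1/2>1$. Since $\Delta_j\le1$, in both cases

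$$\sum_j\Delta_jw_j\le2r,\qquad\|\mathbf w\|_1\le2B+2r.\tag{9}$$

Moreover, $r\le\epsilon$ implies $P(\mathbf w)-P^\star\le\epsilon$.

A non-negative loss with 1-Lipschitz derivative satisfies $(L')^2\le2L$. In the first case, (7) therefore gives $\mathbb E[\hat u^2]\le2(1+r)+4p\nu/\omega^2$. Hence in both cases

$$\mathbb E[\hat g_j^2]\le V:=6+4r+8p\nu/\omega^2.$$

*The potential.* Define $\Psi=\sum_j\psi_j(z_j)$, where

$$\psi_j(z)=\frac{w_j^\star}{z}+o_j\frac{\gamma z^2}{2Q}+\frac{\gamma}{p-1}\left(\frac zZ\right)^{p-1}.$$

Let $U=\sum_j(w_j+w_j^\star)/z_j$. Comparing term by term gives $\Psi\le U\le p\Psi$. Closing a coordinate or starting a new phase does not increase $\Psi$.

With $w_j(z)$ denoting the link (5), we have

$$\psi_j'(z)=\frac{w_j(z)-w_j^\star}{z^2},\qquad\psi_j''(z)=\frac{2w_j^\star}{z^3}+\frac{o_j\gamma}{Q}+\frac{(p-2)Bz^{p-3}}{Z^p}\le\frac{p\,(w_j(z)+w_j^\star)}{z^3}.$$

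For $z\ge Z$ we have $w_j(z)\ge B\ge w_j^\star$. Capping at $Z$ therefore does not increase $\psi_j$.

*One iteration.* Before capping, a selected coordinate moves by $\delta_j=-\eta([\hat g_j]_{z_j}-8/z_j)$. The inequality $z_j\ge\sqrt8$ is preserved. Indeed, $z_j+\delta_j\ge(1-\eta)z_j+8\eta/z_j$, and the right-hand side is increasing on $[\sqrt8,\infty)$ with fixed point $\sqrt8$.

It follows that $|\delta_j|\le2\eta z_j=z_j/(4p)$. Over such a move, each term of $\psi_j''$ grows by a factor of at most 2. By Taylor's theorem,

$$\psi_j(z_j+\delta_j)-\psi_j(z_j)\le\frac{w_j-w_j^\star}{z_j^2}\,\delta_j+\frac{p\,(w_j+w_j^\star)}{z_j^3}\,\delta_j^2.$$

Since $|a-[a]_z|\le a^2/(4z)$, clipping changes the mean of $\hat g_j$ by at most $V/(4z_j)$. Also $\mathbb E[\delta_j^2]\le2\eta^2(V+8)$. Put $h=\eta/Z^2$. Multiplying by the selection probability and using $2\eta p=1/4$, the expected change of $\psi_j$ is at most

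$$h\left[-g_j(w_j-w_j^\star)+\frac{8(w_j-w_j^\star)}{z_j}+\Big(\frac V2+2\Big)\frac{w_j+w_j^\star}{z_j}\right].$$

Let $\Psi^+$ be the potential after the iteration. Summing over $j$ gives

$$\mathbb E[\Psi^+]-\Psi\le h\left[-r-3U+16\sum_j\frac{w_j}{z_j}+\Big(2r+\frac{4p\nu}{\omega^2}\Big)U\right].\tag{10}$$

*Using the gaps.* Call $j$ *near* if $\Delta_j\le M^{-1/2}$ and *far* otherwise. Let

$$s=\sum_{j\text{ near}}\big(o_jz_j^2/Z^2+q_j\big).$$

Each of the two terms for $j$ is at most the probability that $j$ is touched while open. This event occurs in at most $M$ iterations, and there are at most $2H(M)/M$ near coordinates. Summing over the whole run, we get

$$\sum_t\mathbb E[s_t]\le4Q.\tag{11}$$

By (9), the far coordinates have total weight at most $2\sqrt M\,r$. Hence

$$\nu\le s+2\omega\sqrt M\,r.\tag{12}$$

We now bound the two positive terms in (10). For the first, (5) gives

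$$\sum_j\frac{w_j}{z_j}=\frac\gamma Q\sum_jo_jz_j^2+\gamma\sum_j\left(\frac{z_j}{Z}\right)^{p-1}.$$

In the last sum, the coordinates with $z_j\ge Z/2$ contribute at most $2\|\mathbf w\|_1/Z\le4\gamma+4r/Z$. The others contribute at most $2d\gamma2^{1-p}\le\gamma$. In the sum of squares, the near coordinates contribute at most $\gamma Z^2s/Q$. For a far coordinate, distinguishing whether $z_j\ge128/\Delta_j$ gives

$$16z_j^2\le\tfrac18\Delta_jz_j^3+2^{18}\Delta_j^{-2}.$$

We have $o_j\gamma z_j^3/Q\le w_j$ and $\sum_{j\text{ far}}\Delta_j^{-2}\le2Q$. Together with (9) and $Z\ge512$, these bounds yield

$$16\sum_j\frac{w_j}{z_j}\le\frac r4+\frac r8+\frac{16\gamma Z^2s}{Q}+O(\gamma).\tag{13}$$

For the second term, call the iteration *good* if it starts with $U\le\Lambda\gamma/(128p)$. Since $\gamma\le1/\Lambda$, a good iteration has $2rU\le r/16$. By (12), the definition of $\omega$, and $MB^2\le Q$, it also has

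$$\frac{4p\nu}{\omega^2}U\le\frac{\Lambda\gamma}{32}\left(\frac s{\omega^2}+\frac{2\sqrt M\,r}{\omega}\right)=\frac{\gamma Z^2s}{32\Lambda Q}+\frac{B\sqrt M}{16\sqrt Q}\,r\le\frac{\gamma Z^2s}{Q}+\frac r{16}.$$

Substituting these bounds and (13) into (10), we find that in every good iteration

$$\mathbb E[\Psi^+]\le\Psi-h\Big(\frac r2+3U\Big)+O(h\gamma)+\frac{17\eta\gamma s}{Q}.\tag{14}$$

*One phase.* Number the iterations of a phase $t=0,\dots,T-1$, where $T=\lceil1/h\rceil$. Let $\Psi_t$ be the potential after $t$ of them. Let $I_t$ indicate that iteration $t$ and all earlier iterations of the run are good, with $I_{-1}$ referring to the earlier phases only. Note that $I_t$ is determined at the start of iteration $t$.

Put $b_t=\mathbb E[I_{t-1}\Psi_t]$. By (14) and (11), there are numbers $e_t\ge0$ and an absolute constant $C_1\ge2$ with $\sum_te_t\le C_1\gamma$ and

$$b_{t+1}\le\mathbb E[I_t\Psi_t]-h\,\mathbb E\big[I_t(r_t/2+3U_t)\big]+e_t.\tag{15}$$

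Since $U_t\ge\Psi_t$, we get $b_{t+1}\le(1-3h)b_t+e_t$. Hence $b_T\le b_0/6+C_1\gamma$.

We claim that $b_0\le3C_1\gamma$ in every phase. The first phase starts at $z_j=Z/2=\Lambda B$. There the three parts of $\Psi$ are at most $2\gamma$, $\gamma$ and $\gamma$, where the middle bound uses $d\Lambda^2B^2\le Q$. If the claim holds in one phase, then $b_T\le3C_1\gamma/2$. This is the claim for the next phase, in which $\gamma$ is halved.

If $t$ is the first iteration that is not good, then $\Psi_t\ge U_t/p>p^2\gamma/128$. Therefore

$$\mathbb E[I_t\Psi_t]\le b_t-\frac{p^2\gamma}{128}\,\mathbb E[I_{t-1}-I_t].$$

Inserting this into (15) and summing over the phase gives

$$\mathbb E[I_{-1}-I_{T-1}]=O(p^{-2}),\qquad\sum_{t<T}\mathbb E\big[I_t(r_t+U_t)\big]=O(\gamma/h)=O(p\gamma Z^2).\tag{16}$$

*Accuracy and work.* By (16), all iterations of the run are good with probability $1-O(1/p)$.

In the last phase $\gamma\le\epsilon/\Lambda$. The output iteration therefore has $\mathbb E[I_tr_t]=O(\epsilon/\Lambda)$. By Markov's inequality, the probability that $I_t=1$ and $r_t>\epsilon$ is $O(1/\Lambda)$.

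The expected number of open coordinates selected in an iteration is $\sum_jo_jz_j^2/Z^2\le QU/(\gamma Z^2)$. Weighted by $I_t$, this sums to $O(pQ)$ per phase. By (11), (12) and (16), each phase also has

$$\sum_t\mathbb E[I_t\nu_t]=O\big(Q+\omega\sqrt M\,p\gamma Z^2\big)=O\big(Q+p\Lambda B\sqrt{MQ}\big)=O(p^5Q).$$

By Lemma 7, the expected work over all phases, up to the first iteration that is not good, is $O(p^7Q)$. It exceeds $p^8Q$ with probability $O(1/p)$. For large $C_0$, the three failure probabilities sum to less than $0.1$. ∎

From now on we abort Algorithm 1 as soon as its work exceeds $p^8Q$. We first use it without closing any coordinate.

**Corollary 2** *Let $B$ and $\epsilon$ be as in Theorem 1. Given any budget $Q_0\ge H(B^2/\epsilon^2)+B^4/\epsilon^2$, an $\epsilon$-accurate solution of (1) can be found with probability at least $0.9$ in expected time $\tilde O(Q_0)$.*

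**Proof** Take $M=N+1=\tilde O(B^2/\epsilon^2)$, so that all coordinates stay open. Then $H(M)+MB^2=\tilde O(Q_0)$. Since $\Delta_j^{-2}\ge\lambda^{-2}\ge B^2$, we also have $dB^2\le Q_0$. Thus (8) holds when $Q$ is a suitable polylogarithmic multiple of $Q_0$. By Section 2.1, the expected time is $\tilde O(d+N+p^8Q)$. ∎

In this mode each iteration uses one independent example. Corollary 2 therefore also holds when the average in (1) is replaced by an expectation over a distribution.

## 3. Exact Solutions

For an exact solution we run Algorithm 1 with $M=m$ and $\epsilon=1/(2m)$. The number of iterations now far exceeds $m$, but closed columns need no further accesses. Closing a coordinate costs $m$ accesses, which is at most the work already spent on it. The run therefore makes at most $2p^8Q$ accesses.

At this accuracy, safe screening resolves every gap that is worth resolving by sampling. For $\mathbf w\in\mathbb R^d$ and $\mathbf u\in\mathbb R^m$, write

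$$u_i(\mathbf w)=L'(\langle\mathbf w,\mathbf x_i\rangle,y_i),\qquad\|\mathbf u\|^2=\frac1m\sum_iu_i^2,\qquad G_j(\mathbf u)=\frac1m\sum_iu_ix_{i,j}.$$

Let $\mathbf u^\star=\mathbf u(\mathbf w^\star)$. Then $\|\mathbf u^\star\|\le\sqrt2$ and $\Delta_j=\lambda-|G_j(\mathbf u^\star)|$.

Lemma 8 in Appendix B provides a routine $\mathrm{Screen}(\mathbf u,\tau)$ for $\|\mathbf u\|\le4$. It either discards a feature, certifying that $|G_j(\mathbf u)|<\lambda-\tau$, or keeps the feature and reads its column.

---

**Algorithm 2** One attempt at an exact solution

parameter: $Q_0$ with $m+d\lambda^{-2}\le Q_0<md$

1. Run Algorithm 1 with $B=\min\{1/\lambda,\sqrt{Q_0/m}\}$, $\epsilon=1/(2m)$, $M=m$ and $Q=3\Lambda^2Q_0$. Let $\mathbf w\in\mathbb R^d$ be the result.
2. Form $\mathbf v$ by keeping the $\lceil Q_0/m\rceil$ largest entries of $\mathbf w$ in absolute value. Read their columns and compute $\mathbf u(\mathbf v)$.
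3. Run $\mathrm{Screen}(\mathbf u(\mathbf v),2/\sqrt m)$. Solve (1) exactly on the kept columns, obtaining $\hat{\mathbf w}$.
4. Run $\mathrm{Screen}(\mathbf u(\hat{\mathbf w}),0)$. Accept $\hat{\mathbf w}$ if $|G_j(\mathbf u(\hat{\mathbf w}))|\le\lambda$ for every kept $j$.

---

Each call to Screen has a failure probability $\delta'$, fixed below. The attempt is abandoned if Algorithm 1 aborts or if a vector passed to Screen has norm above 4. It is also abandoned if a call to Screen exceeds $C_2Q_0\ln(2md/\delta')$ accesses, where $C_2$ is a large absolute constant.

### 3.1 Data Access Guarantee

**Theorem 3** *There is an algorithm that, given an instance of (1) and $\delta\in(0,1/2)$, with probability at least $1-\delta$ returns an exact minimizer after at most*

$$\big(H+m+m\|\mathbf w^\star\|_1^2\big)\cdot\operatorname{polylog}(md/\delta)$$

*data accesses. If $d\ge m$, the number of accesses is at most $H\cdot\operatorname{polylog}(md/\delta)$. The algorithm makes polylogarithmically many calls to an exact solver, on columns that it has read, and otherwise runs in polynomial time.*

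**Proof** If $m\le\lambda^{-2}$ then $H=md$, and we read the whole matrix. Assume that $m>\lambda^{-2}$. Then $H\ge d\lambda^{-2}$ and $B\le\sqrt m$, so $p=O(\log(2md))$.

Start with $Q_0=m+d\lambda^{-2}$. Make $\lceil\log_2(2/\delta)\rceil$ independent attempts, double $Q_0$, and repeat, stopping at the first accepted vector. If $Q_0$ reaches $md$, read the whole matrix and solve. There are $O(\log(2d)\log(2/\delta))$ attempts in all, and each makes $\tilde O(Q_0)$ accesses. Choose $\delta'$ so that all calls to Screen satisfy Lemma 8 with probability at least $1-\delta/2$. We work on this event.

An accepted vector is a minimizer. It satisfies the optimality conditions on the columns kept in step 3 because it is an exact solution there. Step 4 verifies them on all other columns.

Now suppose that $Q_0\ge H+m\|\mathbf w^\star\|_1^2$. Then $B\ge\max\{1,\|\mathbf w^\star\|_1\}$. Each of $H$, $mB^2$ and $dB^2$ is at most $Q_0$, so (8) holds. We show that the attempt accepts whenever step 1 satisfies the conclusion of Theorem 1.

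By Lemma 6,

$$\|\mathbf u(\mathbf w)-\mathbf u^\star\|\le\frac1{\sqrt m},\qquad\sum_{j:\,\Delta_j>m^{-1/2}}|w_j|\le\frac1{2\sqrt m}.$$

At most $H/m\le Q_0/m$ features have $\Delta_j\le m^{-1/2}$. Keeping the largest entries of $\mathbf w$ loses no more weight than keeping those features, so $\|\mathbf w-\mathbf v\|_1\le1/(2\sqrt m)$. Since $L'$ is 1-Lipschitz, $\|\mathbf u(\mathbf v)-\mathbf u^\star\|\le2/\sqrt m$. Thus $\|\mathbf u(\mathbf v)\|\le4$, and for every $j$,

$$|G_j(\mathbf u(\mathbf v))-G_j(\mathbf u^\star)|\le2/\sqrt m.$$

It follows that every feature discarded in step 3 has a positive gap. By Lemma 6, such a feature has weight zero in every minimizer. Hence $\hat{\mathbf w}$ minimizes (1), and $\mathbf u(\hat{\mathbf w})=\mathbf u^\star$.

It remains to check the access limits. In step 3, feature $j$ is below the threshold by at least $\Delta_j-4/\sqrt m$. This is at least $\Delta_j/2$ when $\Delta_j\ge8/\sqrt m$. For the other features, $m\le64\min\{m,\Delta_j^{-2}\}$. By Lemma 8, step 3 makes $O(H\log(2md/\delta'))$ accesses. In step 4 the distance to the threshold is exactly $\Delta_j$, so the same bound holds. The attempt therefore accepts.

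The first value of $Q_0$ that is at least $H+m\|\mathbf w^\star\|_1^2$ is at most $2(H+m+m\|\mathbf w^\star\|_1^2)$. The probability that step 1 fails in all attempts at this value is at most $\delta/2$. Summing the geometric sequence of budgets proves the first bound. If $d\ge m$, then $m+m\|\mathbf w^\star\|_1^2\le2d\lambda^{-2}\le2H$, which proves the second. ∎

## Appendix A. Lower Bounds

Call an algorithm *correct* if, on every data matrix, it returns a minimizer with probability at least $2/3$. The next theorem holds even if the algorithm is told the labels, the vector $\mathbf w^\star$ and the gaps of the instance in its statement.

**Theorem 4** *Consider an instance with a unique minimizer $\mathbf w^\star$ and with positive gaps outside its support. Let $0<\alpha\le1$ and $\lambda\le\alpha^2/8$. Suppose that $|u_i^\star|\ge\alpha$ on a set $I$ of $n$ rows, where $n\ge\max\{8,\alpha m\}$ is even. Put $c=\alpha^4/800$.*

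*There is a distribution over instances with the same labels, minimizer, active columns and gaps on which every correct algorithm makes at least $cH/6$ data accesses in expectation. Moreover, for each $j$ outside the support, the algorithm reads at least $c\min\{m,\Delta_j^{-2}\}$ distinct entries of column $j$ with probability at least $1/6$.*

**Proof** Replace each column $j$ outside the support, independently, as follows. Set its entries to zero outside $I$. On $I$ let

$$x_{i,j}=\frac{\alpha}{u_i^\star}\left(\frac{m(\lambda-\Delta_j)}{\alpha n}+\frac{\sigma_{i,j}}2\right),$$

where $(\sigma_{i,j})_{i\in I}$ is a uniformly random sign vector with $n/2$ positive entries. The first term in the parentheses is at most $\lambda/\alpha^2\le1/8$, so $|x_{i,j}|\le1$.

We have $G_j(\mathbf u^\star)=\lambda-\Delta_j$. Hence $\mathbf w^\star$ remains optimal and the gaps are unchanged. By Lemma 6, every minimizer is supported on the active columns, so $\mathbf w^\star$ remains the only one.

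Fix $j$ outside the support and put $H_j=\min\{m,\Delta_j^{-2}\}$. Define an alternative distribution in which column $j$ has $n/2+\ell$ positive signs, where $\ell=\lfloor m\Delta_j/\alpha\rfloor+1\le n/4$. This increases $G_j(\mathbf u^\star)$ by $\alpha\ell/m>\Delta_j$, so $\mathbf w^\star$ is no longer optimal.

Suppose that fewer than $n/8$ signs of this column have been revealed. Under either distribution, the next sign is positive with probability in $[3/8,6/7]$. The two probabilities differ by at most $8\ell/(7n)$. Since $\ell/n\le\Delta_j/\alpha^2+1/(\alpha m)$, their Kullback–Leibler divergence is at most

$$11(\ell/n)^2\le\frac{44}{\alpha^4H_j}.$$

Stop the algorithm just before the number of distinct entries it has read in column $j$ reaches or exceeds $cH_j$. Note that $cH_j\le n/8$. By the chain rule, the divergence between the two stopped transcripts is at most $44/800<1/18$. By Pinsker's inequality, their total variation distance is at most $1/6$.

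Under the alternative, the algorithm returns $\mathbf w^\star$ with probability at most $1/3$. Under the original distribution, it therefore returns $\mathbf w^\star$ without being stopped with probability at most $1/2$. Correctness forces it to be stopped with probability at least $1/6$, which proves the last claim.

Now let $j$ be in the support and let $i\in I$. If $x_{i,j}\ne0$, change it to zero. If $x_{i,j}=0$, change it to a sufficiently small non-zero number. Since $u_i^\star\ne0$, either change alters $(\nabla C(\mathbf w^\star))_j$, so $\mathbf w^\star$ ceases to be optimal. A correct algorithm must therefore read this entry with probability at least $1/3$. Column $j$ thus costs at least $\alpha m/3\ge cm/6$ accesses in expectation. Summing over all columns completes the proof. ∎

**Corollary 5** *For $m=d\ge16$ divisible by 4, there is a distribution over Lasso instances with $H=O(d)$ on which every correct algorithm that reads only whole rows and whole columns makes $\Omega(d^{3/2})$ accesses in expectation.*

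**Proof** Let $y_i=1$ for all $i$ and $\lambda=1/32$. Let the first column be 1 on the first half of the rows and 0 on the second. For $j>1$, let column $j$ be 0 on the first half and $2(\lambda-\Delta_j)$ on the second. Here $\Delta_j=\lambda d^{-1/4}$ on a set $J$ of $\lceil\sqrt d\rceil$ features, and $\Delta_j=\lambda$ on the rest.

The unique minimizer is $(1-2\lambda)\mathbf e^1$, the gaps are as specified, and $H=O(d)$. Theorem 4 applies with $\alpha=1/2$. In expectation, at least $|J|/6$ columns in $J$ have $c\sqrt d$ or more entries read. If the algorithm reads $a$ rows and $b$ columns, the number of such columns is at most $b+a|J|/(c\sqrt d)$. Thus $\mathbb E[a+b]=\Omega(\sqrt d)$, and the algorithm reads at least $d\max\{a,b\}$ entries. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 6** *For every $\mathbf w$,*

$$P(\mathbf w)-P^\star\ge\sum_j\Delta_j|w_j|+\tfrac12\|\mathbf u(\mathbf w)-\mathbf u^\star\|^2.$$

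*In particular, $\mathbf u^\star$ and the gaps are the same for all minimizers.*

**Proof** A convex function $f$ with 1-Lipschitz derivative satisfies

$$f(a)\ge f(b)+f'(b)(a-b)+\tfrac12(f'(a)-f'(b))^2.$$

Averaging over the examples gives

$$C(\mathbf w)\ge C(\mathbf w^\star)+\langle\nabla C(\mathbf w^\star),\mathbf w-\mathbf w^\star\rangle+\tfrac12\|\mathbf u(\mathbf w)-\mathbf u^\star\|^2.$$

By optimality, $\langle\nabla C(\mathbf w^\star),\mathbf w^\star\rangle=-\lambda\|\mathbf w^\star\|_1$. Add $\lambda\|\mathbf w\|_1$ to both sides and use $\lambda|w_j|+(\nabla C(\mathbf w^\star))_jw_j\ge\Delta_j|w_j|$. ∎

**Lemma 7** *The estimator (6) satisfies (7). It reads at most $3p\nu+2d\,2^{-p}$ open entries in expectation, and it reads the entry of each open coordinate $j$ with probability at least $q_j$.*

**Proof** Each $A_\ell$ has mean $\langle\mathbf w,\mathbf x_i\rangle$. Only open coordinates with $2^\ell\omega w_j<1$ contribute to its variance. Each of them contributes at most $w_j/(2^\ell\omega)=2^{-\ell}q_j/\omega^2$. Hence $\operatorname{Var}[A_\ell]\le2^{-\ell}\nu/\omega^2$.

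The expectation of (6) telescopes to $L'(A_p,y_i)$. Its terms are independent, and $L'$ is 1-Lipschitz. The first term has variance at most $\nu/\omega^2$, and term $\ell$ has variance at most

$$2^\ell\,\mathbb E[(A_\ell-A'_{\ell-1})^2]\le3\nu/\omega^2.$$

Summing proves (7).

For $\ell<p$, forming $A_\ell$ reads at most $2^\ell\nu$ open entries in expectation. Forming $A_p$ reads at most $2d$. Term $\ell$ is evaluated with probability $2^{-\ell}$, which gives the stated total. The last claim holds because $A_0$ is always formed. ∎

**Lemma 8** *Let $\|\mathbf u\|\le4$, $\tau\ge0$ and $\kappa_j=\max\{0,\lambda-\tau-|G_j(\mathbf u)|\}$. There is a routine $\mathrm{Screen}(\mathbf u,\tau)$ that either discards or fully reads each column, with the following guarantee. With probability at least $1-\delta'$, every discarded $j$ has $\kappa_j>0$, and every column $j$ costs $O(\min\{m,\kappa_j^{-2}\log(2md/\delta')\})$ accesses.*

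**Proof** The case $\mathbf u=\mathbf 0$ is immediate. Otherwise, for each $j$, draw rows independently with probabilities proportional to $|u_i|$, and observe

$$\Big(\frac1m\sum_{i'}|u_{i'}|\Big)\operatorname{sign}(u_i)\,x_{i,j}.$$

These observations lie in $[-4,4]$ and have mean $G_j(\mathbf u)$. Let $\bar G_{j,t}$ be the average of the first $t$ of them, and let $\rho_t=4\sqrt{2\ln(2md/\delta')/t}$. Discard $j$ as soon as $|\bar G_{j,t}|+\rho_t<\lambda-\tau$. If this has not happened after $m$ draws, read the column.

By Hoeffding's inequality, with probability at least $1-\delta'$ we have $|\bar G_{j,t}-G_j(\mathbf u)|\le\rho_t$ for all $j$ and all $t\le m$. On this event, only features with $\kappa_j>0$ are discarded. Moreover, feature $j$ is discarded by any time $t\le m$ with $2\rho_t<\kappa_j$. No column costs more than $2m$ accesses, so the bound follows. ∎
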